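# Limits of Network Reconstruction from Partial Measurements with Noise of Unknown Color

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct couplings and geodesic distances between the measured agents of a noisy diffusive network can be inferred in spite of hidden agents when the power spectrum of the noise is known. When all agents are measured, that spectrum is not needed. We treat the case where agents are hidden and the spectrum is unknown, for linear Laplacian dynamics driven by independent, identically distributed, stationary Gaussian noises. Direct couplings then have a sharp threshold. If the nonzero weights lie in $[a,b]$ with $b\le 2a$, a pairwise test decides which measured agents are coupled. For every $b>2a$, there are two networks with weights in $[a,b]$, both driven by Ornstein–Uhlenbeck noise, whose measured agents have exactly the same stationary law, although they are all coupled in one network and all uncoupled in the other. For unrestricted positive weights, geodesic distances obey a parity law: two distances $q<q'$ can be compatible with the same measurements if and only if $q$ is odd. For such weights, a single law can also be compatible with every graph on the measured agents.

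> **A time series recorded on one agent of a network bears the imprint of two filters. One is the network, and the other is the environment that generates the noise. Passive inference has to tell them apart. We ask whether this can be done when only a few agents are recorded and the noise is merely known to be independent and statistically identical from agent to agent. For direct couplings it always can if the coupling strengths differ by at most a factor of two. Beyond that factor, we construct networks with opposite structures that no amount of passive recording can distinguish.**

## I. Introduction

Fluctuations about a stable state carry information on the couplings of a network, and position correlators have long been used to extract it [1,2]. Tyloo, Delabays and Jacquod [3] found that velocity correlators are better suited to partial measurements. For a symmetric Jacobian $J$ and Ornstein–Uhlenbeck noise with amplitude $\xi_0$ and correlation time $\tau_0$, these correlators form the matrix $\xi_0^2(I+\tau_0J)^{-1}$. When the noise is much faster than the network, each entry reveals the coupling and the geodesic distance between two agents, however many others are hidden. They also remark that $\tau_0$ is not needed to obtain the structure, and that it can be found from recorded spectra. This raises the question of how much of their noise model can be dropped.

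Earlier work mostly removes one of the two difficulties. With all agents measured, Shahrampour and Preciado [4] recover a symmetric Laplacian under a common noise spectrum of unknown shape, and Talukdar *et al.* [5] recover consensus topologies by Wiener filtering. With hidden agents, Refs. [6–8] give estimators and identifiability criteria for noise that is white in time. Spectral methods that tolerate hidden nodes are available for radial networks in which these nodes are far apart [9]. Hayden, Yuan and Gonçalves [10] describe general linear networks that share an output spectrum, but do not require them to be Laplacian or to have identical noise on all agents.

Here we keep both difficulties, together with the Laplacian structure and the identical noises. We find the exact weight ratio up to which direct couplings remain identifiable, and, for unrestricted weights, the exact list of distances that can be confused. To our knowledge, neither was known.

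Our tools are classical: rational modifications of spectral measures [11], block Lanczos bases and Gauss quadrature [12], and equitable partitions [13]. It is also known that the relaxation rates of a single agent and of its Ornstein–Uhlenbeck noise play symmetric roles [14]. The difficulty is to carry out such modifications exactly, within actual networks with nonnegative weights.

## II. Results

Changing the color of the noise multiplies all measured spectra by one scalar function. The high-frequency expansion of these spectra contains only even powers of $J$, and its first off-diagonal term survives the multiplication. This gives our positive results. The negative ones come from moving the odd powers while the measurements stay fixed. We give the short proofs in this section and the constructions in Appendix A.

### A. Diffusive networks with an unknown noise spectrum.

A *network* is a finite connected graph with symmetric weights $w_{uv}\ge0$. Agents $u$ and $v$ are *coupled* if $w_{uv}>0$. The Laplacian $J$ has off-diagonal entries $-w_{uv}$, zero row sums and largest eigenvalue $\lambda_{\max}$. The dynamics is

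$$\dot x=-Jx+\xi. \tag{1}$$

The components of $\xi$ are independent, centered, stationary Gaussian processes. They share a spectral density $s(\omega)$, which is continuous, positive and integrable. Ornstein–Uhlenbeck noise has $s\propto(\theta^2+\omega^2)^{-1}$ with $\theta=1/\tau_0$. We call $(J,s)$ a *system*.

A set $S$ of $m\ge2$ agents is measured, and the total number $n$ of agents is unknown. Let $E$ be the matrix with columns $e_i$, $i\in S$. Let $\mu$ be the matrix-valued measure with $\int f\,d\mu=E^\top f(J)E$. It is positive semidefinite and has total mass $I$. To any such measure we attach

$$M(z)=\int\frac{d\mu(\lambda)}{\lambda^2-z},\qquad R(\theta)=\int\frac{d\mu(\lambda)}{\theta+\lambda}. \tag{2}$$

In the stationary regime, the measured velocities form a centered Gaussian process with spectral matrix

$$\Sigma(\omega)=\omega^2s(\omega)\,M(-\omega^2). \tag{3}$$

Two systems with the same set $S$ are *twins* if they have the same $\Sigma$. Their measured velocities then have the same law. This extends to the stationary differences $x_i-x_j$, which are linear filters of the velocities. No test based on these records distinguishes twins, whatever the recording time and sampling rate.

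If $s$ is known, Eq. (3) determines $\mu$, and hence every $(J^l)_{ij}$ with $i,j\in S$. For agents at distance $q$, these vanish for $l<q$, while $(-1)^q(J^q)_{ij}$ is a sum of positive products along geodesics. Couplings and distances are then identifiable, as in Ref. [3].

All our twins arise in the following way. Suppose two networks satisfy $M'=\phi M$, where $\phi$ is a scalar rational function and $\phi(-\omega^2)$ lies between two positive constants. Then $(J',\,s/\phi(-\omega^2))$ is a twin of $(J,s)$.

### B. Quantities that do not depend on the noise.

Fix $i\ne j$ in $S$, and let $k\ge1$ be the least integer with $(J^{2k})_{ij}\neq0$. It exists because the projector on the zero mode is a polynomial in $J^2$ and has $(i,j)$ entry $1/n$. Expanding Eq. (3) at large $\omega$ gives

$$\frac{\Sigma_{ij}(\omega)}{\Sigma_{ii}(\omega)}=(-1)^k(J^{2k})_{ij}\,\omega^{-2k}+O(\omega^{-2k-2}). \tag{4}$$

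Twins therefore share $k$ and $(J^{2k})_{ij}$. In particular, they share

$$(J^2)_{ij}=-2w_{ij}^2+\sum_{u\ne i,j}\big[w_{iu}w_{uj}-w_{ij}(w_{iu}+w_{uj})\big]. \tag{5}$$

This is nonnegative when $w_{ij}=0$, so a negative value certifies a coupling.

### C. A sharp threshold for direct couplings.

**Theorem 1.** *Let $m\ge2$ and $0<a\le b$, and consider networks whose nonzero weights lie in $[a,b]$.*

*(i) If $b\le2a$, twins induce the same graph on $S$. For any noise spectrum and any frequency $\omega\ge2\lambda_{\max}^2/a$, agents $i\neq j$ of $S$ are coupled if and only if*

$$\omega^2\,\Sigma_{ij}(\omega)/\Sigma_{ii}(\omega)>a^2. \tag{6}$$

*(ii) If $b>2a$, there are twins, both driven by Ornstein–Uhlenbeck noise, such that the first induces the complete graph on $S$ and the second the empty graph. In the first, $\lambda_{\max}\tau_0$ can be made arbitrarily small.*

*Proof of (i).* If $w_{ij}\ge a$, then

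$$w_{iu}w_{uj}\le\tfrac b2(w_{iu}+w_{uj})\le w_{ij}(w_{iu}+w_{uj}).$$

By Eq. (5), $(J^2)_{ij}\le-2a^2$ for coupled agents, while $(J^2)_{ij}\ge0$ for uncoupled ones. Moreover,

$$\omega^4M_{ij}(-\omega^2)=-(J^2)_{ij}+\big[J^4(J^2+\omega^2)^{-1}\big]_{ij}.$$

At the stated frequencies, the last term is at most $a^2/4$ in modulus, and $\omega^2M_{ii}(-\omega^2)\in[4/5,1]$. The left side of Eq. (6) is thus at least $7a^2/4$ for coupled agents and at most $5a^2/16$ for uncoupled ones. ∎

Like the estimator of Ref. [3], this test uses two time series and no matrix inversion.

Part (ii) is proved in Appendix A1. It rests on a change of the noise rate from $\theta$ to $\theta'$. For $\lambda_{\max}<\theta'<\theta$, set

$$p(\lambda)=\frac{\theta'^2-\lambda^2}{\theta^2-\lambda^2},\qquad \mu'=p\,\mu+\Big(\int(1-p)\,d\mu\Big)\delta_\theta. \tag{7}$$

Since $0<p<1$ on the spectrum, $\mu'$ is positive semidefinite with mass $I$. Partial fractions give

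$$M'(z)=\frac{\theta'^2-z}{\theta^2-z}\,M(z). \tag{8}$$

The rate $\theta$ of the noise has become an eigenvalue of the network. Our realization of $\mu'$ replaces each measured agent by a hub attached to many hidden, slightly modified copies of the original network.

The true network need not be fine-tuned for such a twin to exist. Networks in which all pairs have positive weight, however small, form an open dense set of full measure among networks on $n$ agents. On this set, the sign of Eq. (5) decides whether a coupling can be certified.

**Theorem 2.** *Let $S=\{i,j\}$, and let $(J,s)$ be any system in which all pairs of agents have positive weight. If $(J^2)_{ij}<0$, then $i$ and $j$ are coupled in every twin. If $(J^2)_{ij}>0$, there is a twin, with unrestricted weights, in which they are uncoupled.*

The first statement follows from Eq. (5). The second is proved in Appendix A2.

### D. Ornstein–Uhlenbeck noise with unknown correlation time.

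In the construction for Theorem 1(ii), one network has all its measured agents coupled, and the other has a mode that is faster than its noise. Both features are unavoidable.

**Proposition 1.** *Let $(J,s)$ and $(J',s')$ be twins driven by Ornstein–Uhlenbeck noises with correlation times $\tau_0<\tau_0'$. Then $J$ induces the complete graph on $S$, and $\lambda'_{\max}\tau_0'>1$.*

*Proof.* Put $\theta=1/\tau_0$ and $\theta'=1/\tau_0'$. Equation (3) gives Eq. (8) up to a constant, which equals one because $zM$ and $zM'$ both tend to $-I$ at infinity. For $i\ne j$,

$$J_{ij}=-\frac2\pi\int_0^\infty\omega^2M_{ij}(-\omega^2)\,d\omega,\qquad \frac2\pi\int_0^\infty\frac{\omega^2\,d\omega}{(\theta^2+\omega^2)(\lambda^2+\omega^2)}=\frac1{\theta+\lambda}.$$

Inserting Eq. (8) yields

$$J'_{ij}=J_{ij}+(\theta^2-\theta'^2)R_{ij}(\theta). \tag{9}$$

All entries of $(\theta+J)^{-1}$ are positive for a connected network. Hence $J_{ij}<J'_{ij}\le0$.

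Suppose now that $\lambda'_{\max}<\theta$. By Eq. (8), $M$ has no pole in $[\theta^2,\infty)$ and vanishes at $\theta^2$. But the absence of such poles makes $M(\theta^2)$ negative definite. Therefore $\lambda'_{\max}\ge\theta>\theta'$. ∎

Twins with equal correlation times have the same $\mu$. For Ornstein–Uhlenbeck noise, either of two prior assumptions therefore makes $\tau_0$ and the couplings and distances within $S$ identifiable. One is that $\lambda_{\max}\tau_0\le1$. The other is that at least one measured pair is uncoupled.

### E. A parity law for geodesic distances.

We return to general noise spectra and place no bound on the ratio of the weights.

**Theorem 3.** *Let $S=\{i,j\}$.*

*(i) Let $k$ be the integer in Eq. (4). In the system and in all its twins, the distance between $i$ and $j$ belongs to*

$$\{1,3,5,\dots,2k-1\}\cup\{2k\}. \tag{10}$$

*(ii) For every $k\ge1$, there are $k+1$ mutual twins, with the same number of agents, that realize all the distances in (10).*

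*Consequently, two distances $q<q'$ occur in a pair of twins if and only if $q$ is odd.*

*Proof of (i).* Twins share $k$. Since $(J^{2k})_{ij}\ne0$, the distance $q$ is at most $2k$. If $q$ is even, then $(J^q)_{ij}\ne0$ forces $q\geq 2k$. ∎

Part (ii) is proved in Appendix A4. In $(J^{q+1})_{ij}$, geodesics of odd length $q$ and paths of length $q+1$ contribute with opposite signs, so they can cancel.

This cancellation requires odd cycles. In a bipartite network with $q$ odd, each term of $(J^{q+1})_{ij}$ consists of $q$ off-diagonal factors and one diagonal factor, so it is negative. Within bipartite networks, the distance is therefore identifiable. It is $2k$ if $(J^{2k})_{ij}>0$ and $2k-1$ otherwise.

### F. One law for all subnetworks.

Without a bound on the weight ratio, the measurements may exclude no graph on $S$ at all.

**Theorem 4.** *For every $m\ge2$, there are $2^{m(m-1)/2}$ mutual twins, with the same number of agents, that induce all the graphs on $S$.*

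The proof is in Appendix A4. It also shows that, for any $\varepsilon>0$, the noise spectra in Theorems 3(ii) and 4 can be taken within a factor $1\pm\varepsilon$ of any prescribed spectrum at all frequencies.

## III. Discussion

The results of Ref. [3] can be freed from their noise model only in part. Detection of direct couplings extends to every common noise spectrum when the weights vary by at most a factor of two, and to no larger factor. Inference of distances extends to bipartite networks, while in general it leaves the ambiguity (10).

None of this contradicts the formulas of Ref. [3], and Proposition 1 confirms that $\tau_0$ is identifiable in their regime. Theorem 1(ii) shows, however, that the regime itself cannot always be verified from partial measurements. Data that agree exactly with fast noise on coupled agents may come from slower noise on uncoupled ones.

Our positive results use only second-order statistics, so they do not need Gaussian noise. For non-Gaussian noise, the negative results apply to every method based on two-point correlators.

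The twins in Theorems 1 and 2 have different numbers of hidden agents. Those in Theorems 3 and 4 have equal numbers, but the edges that distinguish them are weak. We have not determined which of the confusions in (10) that involve a distance of three or more persist under a prescribed weight ratio.

## Appendix A. Methods

Notation is local to each subsection, except that A4 continues A3. We write $\Pi=\mathbf 1\mathbf 1^\top/m$ on $\mathbb R^S$, and we use two elementary facts.

**(F1)** A probability measure with $d$ atoms is the spectral measure, at the first basis vector, of a symmetric tridiagonal $d\times d$ matrix with negative entries next to the diagonal. The $(1,1)$ entry is the mean, and the square of the $(1,2)$ entry is the variance [12].

**(F2)** If two families of vectors have equal Gram matrices and are close to one fixed linearly independent family, then an orthogonal matrix close to $I$ maps one to the other. To see this, complete both to bases with the same fixed vectors and apply Gram–Schmidt.

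### 1. Proof of Theorem 1(ii).

Rescaling time, we may assume $a<1/2$ and $b>1$.

**The two networks.** Let $\mathcal B(r,\beta,w)$ consist of a *spine* of $m$ agents, coupled pairwise with weight $w$, and of $r$ further agents, each coupled to every spine agent with weight $\beta$. The first network is $\mathcal B(r,1,w)$, with its spine measured. Its measure is $\sigma_+\Pi+\sigma_-(I-\Pi)$, where

$$\sigma_+=\frac{m\,\delta_0+r\,\delta_{r+m}}{r+m},\qquad\sigma_-=\delta_L,\qquad L=r+mw.$$

The second network has $m$ mutually uncoupled measured agents and $N\ge\binom m2$ hidden copies of $\mathcal B(r',\beta',w')$. Measured agent $i$ is joined to spine agent $j$ of copy $c$ with weight $v(W_c)_{ij}$. For each pair $\{i,j\}$, one copy has

$$W_c=I-y(e_i-e_j)(e_i-e_j)^\top,\qquad 0<y<1.$$

All other copies have $W_c=I$. Thus $W_c\mathbf 1=\mathbf 1$, and

$$\sum_cW_c^2=N\Pi+(N-\chi)(I-\Pi),\qquad\chi=2my(1-y).$$

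The vectors that are constant on the measured agents, on the spines, and on the remaining agents form an invariant subspace. For each $x\perp\mathbf 1$, another invariant subspace is spanned by $x$, placed on the measured agents, and $(W_cx)_c$, placed on the spines. In orthonormal bases, the Laplacian acts on these subspaces as

$$T_+=\begin{pmatrix}Nv&-v\sqrt N&0\\-v\sqrt N&v+r'\beta'&-\beta'\sqrt{mr'}\\0&-\beta'\sqrt{mr'}&m\beta'\end{pmatrix},\qquad T_-=\begin{pmatrix}Nv&-v\sqrt{N-\chi}\\-v\sqrt{N-\chi}&v+r'\beta'+mw'\end{pmatrix}.$$

Let $\sigma'_\pm$ be the images of $\sigma_\pm$ under Eq. (7). It suffices to make $\sigma'_\pm$ the spectral measures of $T_\pm$. By Eq. (8), the two networks are then twins for the spectra $(\theta^2+\omega^2)^{-1}$ and $(\theta'^2+\omega^2)^{-1}$.

**Three equations.** Introduce $\gamma$, $\Delta$ and $V$ through

$$\theta'^2=\gamma(\theta+L)+L^2,\qquad \Delta=r(r+m)-L^2=m\big[r(1-2w)-mw^2\big],\qquad V=\gamma(\theta-L-\gamma)+\Delta.$$

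Here $\Delta$ is the difference between the second moments of $\sigma_+$ and $\sigma_-$. By Eq. (7), the mean of $\sigma'_\pm$ is

$$\theta-\gamma-\int\frac{(L-\lambda)(\gamma+L+\lambda)}{\theta+\lambda}\,d\sigma_\pm(\lambda).$$

So $\sigma'_-$, which has atoms at $L$ and $\theta$, has mean $\theta-\gamma$ and variance $V-\Delta$. For $\sigma_+$, the integral multiplied by $\theta+r+m$ equals $m\gamma w-\Delta+mL(\gamma+L)/\theta$. The two means therefore agree if

$$\Delta=m\gamma w+mL(\gamma+L)/\theta. \tag{A1}$$

Equation (7) adds $\theta^2-\theta'^2$ to both second moments, so $\sigma'_+$ then has variance $V$. We impose two further equations:

$$NV=(\theta-\gamma)^2, \tag{A2}$$

$$(r+m)\Big[1-\frac{\theta^2V}{(\theta-\gamma)^2\theta'^2}\Big]=1-\frac mN. \tag{A3}$$

Given (A2), Eq. (A3) states that

$$\sigma'_+(\{0\})=\frac{\theta'^2}{\theta^2}\,\frac m{r+m}=\frac m{m+N(m+r-1)}. \tag{A4}$$

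**Solving them.** Fix a rational $\nu\in(0,1)$. Put $N=\nu r^3$, $\theta=\vartheta r^3$ and $h=1/r$. Then

$$V/r^3=\gamma\vartheta+O(h^2),\qquad \theta'^2/r^3=\gamma\vartheta+h+O(h^2),\qquad \theta^2/(\theta-\gamma)^2=1+O(h^3).$$

Divide (A1) by $mr$ and (A2) by $r^6$. The three equations are then rational in $(w,\gamma,\vartheta,h)$ and regular at $h=0$ for $\gamma,\vartheta>0$. At $h=0$ they read

$$1-2w=0,\qquad\nu\gamma\vartheta-\vartheta^2=0,\qquad(\gamma\vartheta)^{-1}-1=0.$$

They are solved by $w=1/2$, $\gamma=\nu^{-1/2}$, $\vartheta=\nu^{1/2}$, where the Jacobian determinant is $4\nu\neq0$. The implicit function theorem gives exact solutions for all large $r$, converging to this one. We let $r\to\infty$ along integers for which $N$ is an integer. Since $\theta'\asymp r^{3/2}$, we eventually have $\lambda_{\max}=r+m<\theta'<\theta$, so Eq. (7) applies.

**Identifying the matrices.** Set $v=(\theta-\gamma)/N$. By (A2), $\sigma'_+$ has mean $Nv$ and variance $Nv^2$. Its tridiagonal matrix from (F1) therefore has the same first row as $T_+$. This matrix is positive semidefinite and irreducible, so its diagonal is positive. Define real numbers $\beta',r'>0$ by matching its $(3,3)$ and $(2,3)$ entries with those of $T_+$. Its determinant vanishes, which forces the $(2,2)$ entry to be $v+r'\beta'$. Hence it equals $T_+$.

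The null vector of $T_+$ is $(1,\sqrt N,\sqrt{Nr'/m})$, so the mass at zero is $m/[m+N(m+r')]$. By (A4), $r'=r-1$, which is an integer.

Set $\chi=\Delta/v^2$. Then $\sigma'_-$ has mean $Nv$ and variance $(N-\chi)v^2$, so its tridiagonal matrix is $T_-$ for some real $w'$. The traces of $T_+$ and $T_-$ are $\theta+r+m$ and $\theta+L$. Therefore

$$\beta'=\frac{r+m+\gamma-v}{r+m-1},\qquad \beta'-w'=1-w.$$

**The weights.** As $r\to\infty$, we obtain $w,w'\to1/2$, $\beta'\to1$ and $v\to\nu^{-1/2}$. By (A1), $\Delta\to m\nu^{-1/2}/2$, so $2\chi/m\to\sqrt\nu\in(0,1)$. The equation $4y(1-y)=2\chi/m$ thus has a root $y\in(0,1)$, which is close to $1/2$ when $\nu$ is close to one.

The weights of the two networks are $1,w,\beta',w',v,vy$ and $v(1-y)$. Taking $\nu$ close to one and then $r$ large puts each of them arbitrarily close to $1/2$ or $1$, and hence in $[a,b]$. Finally, the first network has $\lambda_{\max}\tau_0=(r+m)/\theta\to0$. ∎

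### 2. Proof of Theorem 2.

Write $w=w_{ij}>0$ and $c=(J^2)_{ij}>0$. By Eq. (5), there is a third agent $u$.

**Removing the coupling.** Let $N$ be a large integer, and apply Eq. (7) with $\theta=Nv$ and $\theta'^2=\theta^2/N$. The $(i,j)$ entry of the first moment of $\mu'$ is the right side of Eq. (9). Since $\theta^2R_{ij}(\theta)=w+c/\theta+O(\theta^{-2})$, it equals

$$N^{-1}\big[c/v-w+O(1/N)\big],$$

locally uniformly in $v>0$. By the intermediate value theorem, it vanishes for some $v=v_N\to c/w$. We fix this value.

**A matrix with measure $\mu'$.** Let

$$F=p(J)^{1/2}E=N^{-1/2}\big[E+O(1/N)\big],\qquad D=(I-FF^\top)^{1/2}=I+O(1/N),$$

and define

$$Q=\begin{pmatrix}F&D\\(I-F^\top F)^{1/2}&-F^\top\end{pmatrix},\qquad A=Q^\top(J\oplus\theta I_2)\,Q.$$

The matrix $Q$ is orthogonal, and the measure of $A$ at its first two coordinates is $\mu'$. These two coordinates will be the measured agents, and the entry of $A$ between them is zero. The other $n$ coordinates are hidden, and we label them by the agents of $J$.

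The hidden block of $A$ is $DJD+\theta FF^\top$. It tends to $J+(c/w)EE^\top$, whose off-diagonal entries are all strictly negative.

The hidden–measured block is $-D(\theta-J)F$. Its columns are negative multiples of unit vectors $f_i=e_i+O(1/N)$ and $f_j=e_j+O(1/N)$, and their lengths are asymptotic to $v\sqrt N$. Their inner product is the off-diagonal second moment of $\mu'$, which is $c$. Hence

$$f_i\cdot f_j\sim c/(v^2N)>0.$$

Finally, $A$ annihilates $(N^{-1/2},N^{-1/2},\psi)$, where $\psi=D\mathbf 1=\mathbf 1+O(1/N)$ and $|\psi|^2=n-2/N$.

**Correcting the signs.** For an integer $K$ to be chosen, let $N_i=N_j=N-K$ and $N_u=N+2K-2$. Let $N_t=N$ for the other hidden labels $t$. The vector $\tilde\psi_t=\sqrt{N_t/N}$ has the same length as $\psi$. Consider the unit vectors

$$\tilde f_i=\cos\alpha_i\,e_i+\sin\alpha_i\,e_u,\qquad \tilde f_j=\cos\alpha_j\,(\cos\eta\,e_j+\sin\eta\,e_i)+\sin\alpha_j\,e_u.$$

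Up to terms of second order in $(\alpha_i,\alpha_j,\eta,K/N)$,

$$\tilde f_i\cdot\tilde f_j=\eta,\qquad\tilde f_i\cdot\tilde\psi=1-\frac K{2N}+\alpha_i,\qquad\tilde f_j\cdot\tilde\psi=1-\frac K{2N}+\eta+\alpha_j.$$

By the implicit function theorem, these can be made equal to $f_i\cdot f_j$, $f_i\cdot\psi$ and $f_j\cdot\psi$. The solution satisfies

$$\eta=f_i\cdot f_j+O_K(N^{-2}),\qquad \alpha_i,\alpha_j=\frac{K/2+O(1)}N+O_K(N^{-2}),$$

where the $O(1)$ terms do not depend on $K$. For $K$ large and then $N$ large, the three angles are small and positive. So $\tilde f_i$ and $\tilde f_j$ have nonnegative entries.

By (F2), an orthogonal change of the hidden coordinates, tending to the identity, takes $(f_i,f_j,\psi)$ to $(\tilde f_i,\tilde f_j,\tilde\psi)$. It turns $A$ into an irreducible matrix $\tilde A$ with measure $\mu'$, nonpositive off-diagonal entries and null vector $(1,1,(\sqrt{N_t})_t)$.

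**Passing to a network.** Replace hidden coordinate $t$ by a class of $N_t$ agents, and treat each measured coordinate as a class of size one. Join each agent of class $t$ to each agent of class $t'\neq t$ with weight $-\tilde A_{tt'}/\sqrt{N_tN_{t'}}$. The null vector shows that agents of class $t$ have weighted degree $\tilde A_{tt}$. The Laplacian therefore acts as $\tilde A$ on vectors that are constant on classes. This network has measure $\mu'$, and its measured agents are uncoupled. By Eq. (8), it gives the required twin. ∎

### 3. Completing a local structure to a twin.

Fix $m\ge2$ and $k\ge1$. Put $P=k+km(m+1)/2$ and $N=(m+1)P$.

Define a base network $J^0$ with $n=mk+N$ agents as follows. Each measured agent starts its own path of $k$ agents with unit weights. These paths form a set $U$, divided into levels $0,\dots,k-1$, with $S$ as level $0$. The other $N$ agents form a *reservoir*. Each is coupled to all of level $k-1$ with weight $1$, and to the rest of the reservoir with weight $\kappa$.

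Let $Y$ be the space of zero-sum vectors supported on the reservoir. On $Y$, $J^0$ equals $\Theta I$ with $\Theta=N\kappa+m$. On $Y^\perp$ it does not depend on $\kappa$. We choose $\kappa$ so that $\Theta$ exceeds all eigenvalues on $Y^\perp$.

Let $B^0=J^0_{UU}$. We also write $E$ for the inclusion of $\mathbb R^S$ in $\mathbb R^U$. A walk from $S$ to the reservoir and back takes at least $2k$ steps, so $E^\top(J^0)^lE=E^\top(B^0)^lE$ for $l<2k$.

Call a symmetric matrix $B$ on $U$ *admissible* if its off-diagonal entries are nonpositive, its entries vanish between levels that differ by more than one, $B\mathbf 1=B^0\mathbf 1$, and

$$E^\top B^{2l}E=E^\top(B^0)^{2l}E\qquad(0\le l<k). \tag{A5}$$

**Proposition 2.** *There is a matrix function $M^*$ with the following property. Every admissible $B$ close enough to $B^0$ is the block $J_{UU}$ of a network $J$ on the same agents, with the same edges incident to the reservoir as $J^0$, for which $M=\phi_BM^*$. Here $\phi_B$ is a scalar rational function, and $\phi_B(-\omega^2)\to1$ uniformly in $\omega$ as $B\to B^0$.*

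*Proof.* We work with *pairs* $(A,C)$, where $A$ is a symmetric $n\times n$ matrix, $C$ is $n\times m$, $A\mathbf 1=0$ and $C^\top\mathbf 1=\mathbf 1$. A pair has moments $C^\top A^lC$ and a measure defined as in Sec. II A. For any matrices of compatible sizes, write $\mathcal K(A,C)=[C,AC,\dots,A^{k-1}C]$.

**Step 1: from pairs to networks.** Let $(A,C)$ be close to $(J^0,E)$, let $B$ be admissible and close to $B^0$, and suppose that

$$C^\top A^lC=E^\top B^lE\qquad(0\le l<2k). \tag{A6}$$

We show that the measure of $(A,C)$ belongs to a network of the required form.

The matrix $\mathcal K(B^0,E)$ is block triangular with diagonal blocks $\pm I$, so $\mathcal K(B,E)$ is invertible. Let $V=\mathcal K(A,C)\,\mathcal K(B,E)^{-1}$. It is close to the inclusion $\iota$ of $\mathbb R^U$ in $\mathbb R^n$. By (A6), $V^\top V=I$ and $V^\top AV=B$.

Since $B\mathbf 1$ is supported on level $k-1$, we have $E^\top B^l\mathbf 1=0$ for $1\le l<k$. Thus $\mathcal K(A,C)^\top\mathbf 1=\mathcal K(B,E)^\top\mathbf 1$, that is, $V^\top\mathbf 1=\mathbf 1$. By (F2), there is an orthogonal $Q$ close to $I$ with $Q\iota=V$ and $Q\mathbf 1=\mathbf 1$.

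Put $J=Q^\top AQ$. Then $J\mathbf 1=0$ and $J_{UU}=B$. Since $QE=C$, the matrix $J$ has the measure of $(A,C)$. The columns of $B^lE$ with $l\le k-2$ span the levels below $k-1$, and for these $l$,

$$J\iota B^lE=Q^\top A^{l+1}C=\iota B^{l+1}E.$$

Those levels are therefore not coupled to the reservoir. All other off-diagonal entries involving the reservoir are close to $-1$ or $-\kappa$. The path edges also persist, so $J$ is a connected network of the required form.

We fix an open neighborhood $\mathcal N$ of $(J^0,E)$ in which this argument applies for all admissible $B$ near $B^0$.

**Step 2: inserting atoms without changing the first moments.** Decompose $\mathbb R^n=\mathbb R\mathbf 1\oplus X\oplus Y$ orthogonally, with $\dim X=mk$. Consider pairs

$$A=0\oplus A_X\oplus A_Y,\qquad C=n^{-1}\mathbf 1\mathbf 1^\top+C_X+C_Y,$$

where the columns of $C_X$ and $C_Y$ lie in $X$ and $Y$. The base pair has this form, with components $A_X^0\succ0$, $C_X^0$, $A_Y=\Theta I$ and $C_Y=0$.

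Let $\rho$ be a positive semidefinite matrix measure of small mass, supported near $\Theta$, whose atoms have total rank at most $N-1$. Factoring its atoms represents $\rho$ by some $A_Y$ near $\Theta I$ and some small $C_Y$, with unused eigenvalues left equal to $\Theta$. We compensate for $\rho$ on $X$. Define

$$g_l=(C_X^0)^\top(A_X^0)^lC_X^0-\int\lambda^l\,d\rho,\qquad H=(g_{l+l'})_{0\le l,l'<k},\qquad H_1=(g_{l+l'+1})_{0\le l,l'<k}.$$

The matrix $K^0=\mathcal K(A_X^0,C_X^0)$ is invertible. Indeed, its columns are the projections on $X$ of a basis of $\mathbb R^U$, and $\mathbb R^U$ is orthogonal to $Y$ and does not contain $\mathbf 1$. Hence $H$ is close to $H^0=(K^0)^\top K^0\succ0$. Set

$$K=K^0(H^0)^{-1/2}H^{1/2},\qquad A_X=(K^\top)^{-1}H_1K^{-1},\qquad C_X=K_0,$$

where $K_0,\dots,K_{k-1}$ are the block columns of $K$.

Then $K^\top K=H$ and $K^\top A_XK=H_1$. Block column $l$ of $H_1$ is block column $l+1$ of $H$, so $A_XK_l=K_{l+1}$ for $l\le k-2$. It follows that $C_X^\top A_X^lC_X=g_l$ for $l<2k$.

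The resulting pair has the same moments of order less than $2k$ as $(J^0,E)$. We call its measure $\mu[\rho]$. The components $(A_X,C_X)$ are smooth functions of the first $2k$ moments of $\rho$, and they take their base values at $\rho=0$.

**Step 3: creating independent directions.** Let $\delta>0$ be small. For each vector $f=e_i+e_j$ of $\mathbb R^S$, with $i\le j$, place an atom of mass $\delta ff^\top$ at each of $k$ points of $(\Theta-\delta,\Theta)$. Choose all these points distinct, and call the resulting measure $\rho_0$.

We take $\delta$ so small that the following holds for every $\rho$ as in Step 2 that is supported within $2\delta$ of $\Theta$ and has total trace at most twice that of $\rho_0$. The resulting pair lies in $\mathcal N$, and the spectrum of $A_X$ lies in $(0,\Theta-\delta)$.

For the measure $\mu[\rho_0]$, the $P$ rational functions

$$\theta^{2l-2},\qquad\theta^{2l}R_{ij}(\theta)\qquad(0\le l<k,\ i\le j) \tag{A7}$$

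are linearly independent. A linear relation would have the form

$$\theta^{-2}g(\theta^2)+\operatorname{tr}\big[G(\theta^2)R(\theta)\big]=0,$$

with a scalar polynomial $g$ and a symmetric matrix polynomial $G$, both of degree less than $k$. Taking the residue at $\theta=-\lambda$, for an atom $\lambda$ of $\rho_0$, gives $f^\top G(\lambda^2)f=0$. Each polynomial $f^\top Gf$ thus has $k$ roots and vanishes. Hence $G=0$, and then $g=0$.

We can therefore choose $\theta_1,\dots,\theta_P\in(\Theta,\Theta+\delta)$ at which the functions (A7) have an invertible evaluation matrix. These points lie above the support of $\mu[\rho_0]$. Its function $M_0$ thus satisfies $M_0(\theta_t^2)\prec0$ for every $t$.

**Step 4: creating zeros.** For symmetric matrices $Z_1,\dots,Z_P$, let

$$\rho_\eta=\rho_0+\eta\sum_tZ_t\,\delta_{\sqrt{\theta_t^2+\eta}}.$$

For $\mu[\rho_\eta]$, the $t$-th new atom contributes exactly $Z_t$ to $M(\theta_t^2)$. Hence

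$$M(\theta_t^2)=Z_t+F_t(\eta,Z),$$

where $F_t$ extends smoothly across $\eta=0$, with $F_t(0,Z)=M_0(\theta_t^2)$. By the implicit function theorem, all these expressions vanish for some $Z_t(\eta)\to-M_0(\theta_t^2)\succ0$.

Fix a small $\eta>0$. Then $\rho_\eta$ is positive semidefinite, and its atoms have total rank $P-k+mP\le N-1$. We obtain a pair $(A^*,C^*)\in\mathcal N$, with measure $\mu^*$ and functions $M^*,R^*$, such that

$$M^*(\theta_t^2)=0\qquad(1\le t\le P). \tag{A8}$$

For small $\eta$, no $\theta_t$ is an eigenvalue of $A^*$. By continuity, the evaluation matrix of (A7) remains invertible with $R^*$ in place of $R$. Nothing so far depends on $B$.

**Step 5: changing the color.** Given $B$, solve the linear system

$$\sum_t\epsilon_t\theta_t^{2l-2}=0,\qquad\sum_t\epsilon_t\theta_t^{2l}R^*(\theta_t)=E^\top\big[B^{2l+1}-(B^0)^{2l+1}\big]E\qquad(0\le l<k). \tag{A9}$$

The solution tends to zero as $B\to B^0$. Put

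$$\phi_B(z)=1+\sum_t\frac{\epsilon_t}{z-\theta_t^2},\qquad C=\phi_B\big((A^*)^2\big)^{1/2}C^*.$$

The first equation of (A9) with $l=0$ gives $\phi_B(0)=1$, so $C^\top\mathbf 1=\mathbf 1$. For $B$ near $B^0$, $(A^*,C)$ is thus a pair in $\mathcal N$, with measure $\phi_B(\lambda^2)\,d\mu^*$. We have

$$\frac{\phi_B(\lambda^2)-\phi_B(z)}{\lambda^2-z}=-\sum_t\frac{\epsilon_t}{(z-\theta_t^2)(\lambda^2-\theta_t^2)}.$$

By (A8), the right side integrates to zero against $\mu^*$. Therefore $M=\phi_BM^*$.

It remains to check (A6). The moment of order $l$ has changed by $\sum_t\epsilon_tI_{l,t}$, where

$$I_{l,t}=\int\frac{\lambda^l\,d\mu^*}{\lambda^2-\theta_t^2}.$$

By (A8), $I_{0,t}=0$ and $I_{1,t}=R^*(\theta_t)$. Also $I_{l+2,t}=\theta_t^2I_{l,t}+\int\lambda^ld\mu^*$. For $l<k$, both $I_{2l,t}$ and $I_{2l+1,t}-\theta_t^{2l}R^*(\theta_t)$ are thus polynomials in $\theta_t^2$ of degree at most $k-2$, with coefficients independent of $t$. (They are zero if $k=1$.)

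The first equations of (A9) annihilate these polynomials. The even moments of order less than $2k$ are therefore unchanged, and they agree with those of $B$ by (A5). The odd ones agree with those of $B$ by the second equations of (A9). Step 1 now supplies the network. Finally, $|\phi_B(-\omega^2)-1|\le\sum_t|\epsilon_t|/\theta_t^2\to0$. ∎

### 4. Proofs of Theorems 3(ii) and 4.

Fix any noise spectrum $s$. Drive the network that Proposition 2 associates with $B$ by the spectrum $s(\omega)/\phi_B(-\omega^2)$. All these systems have spectral matrix $\omega^2s(\omega)M^*(-\omega^2)$, so they are mutual twins. They have the same number of agents, and the ratios of their spectra to $s$ tend uniformly to one as $B\to B^0$. We need only exhibit suitable admissible matrices arbitrarily close to $B^0$.

**Theorem 4.** Take $k=1$. For any graph on $S$ with Laplacian $L$, the matrix $B=B^0+\varepsilon L$ is admissible for $\varepsilon>0$ and induces that graph. ∎

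**Theorem 3(ii).** Take $m=2$. The choice $B=B^0$ gives distance $2k$. Fix an odd $q<2k$.

We have $B^0=T\otimes I_2$, where $T$ is tridiagonal, with positive diagonal and with entries $-1$ next to it. Let

$$B=T\otimes I_2+X\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Here $X$ is symmetric and tridiagonal, with small nonnegative entries $X_{ll}=x_{2l+1}$ and $X_{l-1,l}=x_{2l}$. Every condition of admissibility other than (A5) holds. Moreover,

$$E^\top B^{2l}E=(T^{2l})_{00}\,\Pi+h_l(x)\,(I-\Pi),\qquad h_l(x)=\big[(T+2X)^{2l}\big]_{00}.$$

So (A5) asks that $h_l(x)=h_l(0)$ for $1\le l<k$.

Expand $h_l$ over closed walks of length $2l$ from level $0$. It depends only on $x_1,\dots,x_{2l}$. Each walk crosses each edge an even number of times, so its weight is a product of positive factors $T_{tt}+2x_{2t+1}$ and $(1-2x_{2t})^2$. Some walk uses the diagonal entry at level $l-1$, and some walk reaches level $l$. Hence, near $x=0$,

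$$\frac{\partial h_l}{\partial x_{2l-1}}>0,\qquad\frac{\partial h_l}{\partial x_{2l}}<0.$$

Start with $x_q=\varepsilon$ and all other entries zero. The equations with $2l<q$ already hold. Treat the others in increasing order of $l$. If $h_l$ is too large, raise $x_{2l}$, and if it is too small, raise $x_{2l-1}$. Each adjustment is $O(\varepsilon)$ and leaves the earlier equations intact. This yields an admissible $B=B^0+O(\varepsilon)$ with $x_1=\dots=x_{q-1}=0$ and $x_q>0$.

Every edge within $U$ changes the level by at most one. A route from $i$ to $j$ through the reservoir therefore has length at least $2k$. Any other route crosses between the two paths by an edge joining levels $l,l'$ with $X_{ll'}=x_{l+l'+1}>0$. Its length is at least $l+l'+1\ge q$. The edge of weight $x_q$ gives a route of length exactly $q$. ∎
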